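# Exact Termination Criteria for Classes of Polynomial Probabilistic Loops with Supermartingale Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosbrugger, Bartocci, Katoen and Kovács gave sound but incomplete algorithms for almost sure termination (AST) and positive almost sure termination (PAST) of Prob-solvable loops. Their termination algorithms check that the guard polynomial is eventually a supermartingale and that it makes enough progress. We keep the first condition and replace the second by exact criteria. If no stored variable contracts on average, such a loop, once entered, is AST exactly when its guard polynomial is not constant. If every stored variable is additive or expanding, it is PAST exactly when the guard polynomial has non-zero drift or superquadratic variance. Both criteria are decidable for rational data. For additive loops we determine the order of the runtime tail when the guard is a martingale. We also decide termination of additive loops whose guard is a submartingale from a known iteration on, unless drift and noise have the same degree. AST is undecidable in that remaining case. For supermartingale guards, one contracting variable makes both AST and PAST undecidable.

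**Keywords:** Probabilistic Programs · Almost Sure Termination · Martingales · Decidability · Tail Bounds

## 1 Introduction

*Termination of probabilistic programs.* A program is AST if it stops with probability one, and PAST if its expected runtime is finite. Both properties are undecidable [15]. Most methods therefore use sufficient conditions, called proof rules. A typical rule asks for a quantity that does not increase on average, together with a progress condition [6,10,18]. The rules of [7] refute termination and need bounded steps.

*Automation for Prob-solvable loops.* Moosbrugger et al. [20] relaxed these rules so that their conditions need only hold eventually. They automated them for loops with triangular polynomial updates and a polynomial guard $G>0$, using worst-case asymptotic bounds on the steps of $G$. Their algorithms give no information when a side condition fails. This happens for the loops of Figure 1.

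```
(a) x := 0; y := 1
    while y > 0:  x := x+1 [1/2] x-1;     y := y+x^k [1/2] y-x^k

(b) x := 0; y := 1
    while y > 0:  x := 4x+1 [1/2] x/2-1;  y := y+x [1/2] y-x

(c) x := 0; y := 1
    while y > 0:  x := x+1 [1/2] x-1;     y := y+x^2+10x [1/2] y+x^2-10x
```

**Fig. 1.** Loop (a) is AST for every $k\in\mathbb N$, and PAST exactly for $k\ge2$. Loop (b) is PAST. Loop (c) is not AST.

Winkler and Kovács [26] later proved PAST without a ranking condition for certain walks whose steps are polynomials in the loop counter. Such walks have independent steps, and their tail exponents follow from [8]. In Figure 1 the steps of $y$ depend on the random state, so neither result applies.

*Exact criteria.* Each variable of a Prob-solvable loop is updated as $x:=ax+\cdots$, where $a\ge0$ may be random. Apart from temporaries, *non-contracting* loops have $\mathbb E\log a\ge0$ for every variable. *Steady* loops have $a\equiv1$ or $\mathbb E\log a>0$, and *additive* loops have $a\equiv1$. The number of variables and the degrees are unrestricted.

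Consider a steady loop that is entered and whose guard polynomial is eventually a supermartingale while the loop runs. We prove the following classification, in which drift and variance are computed with the guard ignored.

| Drift of $G$ | Variance of $G$ after $i$ iterations | Behavior |
|---|---|---|
| not identically zero | arbitrary | PAST |
| zero | zero | never terminates |
| zero | polynomial of degree 1 or 2 | AST, not PAST |
| zero | anything else | PAST |

*Main contributions.*

1. Bounds on polynomial expressions that hold with high probability, including the exact order of exit times for martingales of additive loops (Section 4).
2. Proof rules without a decrease or ranking condition, for AST of non-contracting loops and PAST of steady loops. They are exact when the guard is the supermartingale. For additive loops we add non-termination rules without bounded steps (Section 5).
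3. Decision procedures for these cases, and three undecidability results that limit their extension (Section 6).

## 2 Preliminaries

Constants $c,C>0$ may change from line to line. They may depend on the loop and on the functions considered, but not on time or on the run. We set $\deg 0=-\infty$.

### 2.1 Programming Model

**Definition 1 (Prob-solvable loop [1,20]).** A Prob-solvable loop $\mathcal L$ has real variables $x_1,\dots,x_m$ with fixed initial values, and a guard $G>0$ with $G$ a polynomial. Its body updates the variables in order. For each $j$ it independently selects one of finitely many branches $k$, with probability $p_{jk}>0$, and executes
$$x_j:=a_{jk}x_j+P_{jk}(x_1,\dots,x_{j-1}),$$
where $a_{jk}\ge0$ and $P_{jk}$ is a polynomial.

**Definition 2 (Loop classes).** The *rate* of $x_j$ is $\rho_j=\sum_kp_{jk}\log a_{jk}\in[-\infty,\infty)$. The variable is *temporary* if all $a_{jk}=0$, and *stored* otherwise. It is *additive* if all $a_{jk}=1$, and *expanding* if $\rho_j>0$. A loop whose guard contains only stored variables is

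- *non-contracting* if every stored variable has $\rho_j\ge0$;
- *steady* if every stored variable is additive or expanding;
- *additive* if every stored variable is additive.

Each class contains the next. An *expression* is a polynomial in the stored variables.

### 2.2 Histories and Martingales

Let $\Sigma$ be the finite set of *choices*, that is, tuples of one branch per variable. Let $\mu$ be their distribution and $\mu_*=\min_\sigma\mu(\sigma)$. A run is a sequence $\sigma_1,\sigma_2,\dots$ of independent choices, with natural filtration $(\mathcal F_i)$. A *history* is a word $u\in\Sigma^*$, and $\emptyset$ is the empty word.

An expression $f$ defines a function on histories: $f(u)$ is its value after executing the choices $u$, **ignoring the guard**. The terms "constant" and $f\equiv0$ refer to this function. For any $f:\Sigma^*\to\mathbb R$, put $f_i=f(\sigma_1\cdots\sigma_i)$ and
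$$(S_wf)(u)=f(uw),\qquad Df=\sum_\sigma\mu(\sigma)S_\sigma f-f .$$
The *shifts* satisfy $S_uS_w=S_{uw}$. The *drift* $Df$ satisfies $(Df)_i=\mathbb E(f_{i+1}-f_i\mid\mathcal F_i)$.

The runtime is $T=\inf\{i:G_i\le0\}$. The loop is AST if $\mathbb P(T<\infty)=1$, and PAST if $\mathbb ET<\infty$. A history is *alive* if $G>0$ on all its prefixes, including itself.

**Lemma 1 (Repeated chances).** *Let $B$ be a set of histories, and assign to each $u\in B$ a word of length at most $K$, where $K\ge1$. Call time $i$ a chance if $\sigma_1\cdots\sigma_i\in B$, and call it taken if the next choices spell the assigned word. The probability that at least $rK$ chances occur and none of the first $rK$ is taken is at most $(1-\mu_*^K)^r$. Almost surely, if infinitely many chances occur, then infinitely many are taken.*

*Proof.* The chances numbered $1,K+1,2K+1,\dots$ are stopping times at least $K$ apart. Each is taken with conditional probability at least $\mu_*^K$. For the last claim, apply this to the histories in $B$ of length at least $n$, for each $n$. ∎

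Besides textbook probability, we use two inequalities.

- **Hypercontractivity** [22, Chapter 10]. If $Y$ is a finite sum of random variables, each depending on at most $d$ choices, then $\mathbb EY^4\le(9/\mu_*)^d(\mathbb EY^2)^2$.
- **Burkholder–Davis–Gundy** [3]. For $s\ge1$, a martingale $Y$ with $Y_0=0$ and a bounded stopping time $\tau$, we have $\mathbb E\max_{i\le\tau}|Y_i|^s\le C_s\,\mathbb E\big(\sum_{i<\tau}(Y_{i+1}-Y_i)^2\big)^{s/2}$.

## 3 Existing Proof Rules and Their Limits

The relaxed termination rules of [20, Theorem 4] share the following hypothesis, stated here with the strongest possible invariant.

**Definition 3 (Witness).** An expression $M$ is a *witness* if there is an $i_0$ such that $M(u)>0$ and $DM(u)\le0$ for every alive history $u$ with $|u|\ge i_0$.

The AST rule also requires a prescribed decrease with a prescribed probability. The PAST rule requires $DM\le-\epsilon$ for some $\epsilon>0$. The non-termination rules require bounded steps. The algorithms of [20] apply all these rules to $\pm G$.

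*Example 1 (Limits of the rules).* In Figure 1a with $k\ge1$, the drift of $G=y$ is zero and its steps are unbounded. No rule applied to $\pm G$ proves or refutes PAST.

*Example 2 (A restriction is needed).* Start with $x=y=1$ and guard $x>0$, and take the body
$$y:=8y\ [\tfrac12]\ 0;\qquad x:=x+y-1\ [\tfrac12]\ x-y-1 .$$
Then $DG\equiv-1$. With probability $4^{-k}/2$, the first $k$ iterations use both left branches and the next one sets $y$ to zero. In that event $x_k\ge8^k$, and afterwards $x$ decreases by one per step. Thus $\mathbb ET\ge2^{k-1}$ for all $k$, and the loop is not PAST.

So the PAST rule as printed in [20, Theorem 1] needs a further hypothesis. The usual one bounds $M$ from below at termination as well; the role of such bounds is discussed in [14]. Theorem 2 shows that no such bound is needed for expressions of steady loops.

## 4 Probabilistic Asymptotic Bounds

### 4.1 Triangular Spaces

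**Definition 4 (Triangular space).** A finite-dimensional space of functions on histories is *triangular* if it has a basis $\varphi_1,\dots,\varphi_r$ with
$$S_\sigma\varphi_j\in\chi_j(\sigma)\varphi_j+\operatorname{span}(\varphi_1,\dots,\varphi_{j-1}),$$
where the *multipliers* $\chi_j:\Sigma\to(0,\infty)$ satisfy $\mathbb E\log\chi_j(\sigma_1)\ge0$. It is *unipotent* if it has such a basis with all $\chi_j\equiv1$. A function is unipotent if it lies in a unipotent space.

Part (a) of the next lemma is a form of the acyclic dependency of monomials from [20].

**Lemma 2 (Closure properties).**

*(a) Every expression of a non-contracting loop lies in a triangular space. For a steady loop, each multiplier is identically 1 or has positive mean logarithm. For an additive loop, the space is unipotent.*

*(b) Sums of triangular spaces, their shift-invariant subspaces, and their images under linear maps commuting with the shifts are triangular, with no new multipliers.*

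*(c) The unipotent functions form an algebra containing the constants. If $S_\sigma f-f$ is unipotent for all $\sigma$, then so is $f$.*

*Proof.* A triangular spanning sequence gives a triangular basis once we delete each member spanned by its predecessors.

(a) Substitute earlier assignments into later ones. For a stored variable this gives $S_\sigma x_j=a_j(\sigma)x_j+q_{j\sigma}$, with $q_{j\sigma}$ a polynomial in earlier stored variables. Inductively, give $x_j$ a positive integer degree larger than the weighted degrees of all $q_{j\sigma}$. List the monomials up to a given weighted degree in order of degree. This sequence is triangular. Its multipliers are products of the $a_j$, so their mean logarithms are sums of rates.

(b) For sums, concatenate the bases. For images, map the basis. For subspaces, intersect with the chain $\operatorname{span}(\varphi_1,\dots,\varphi_j)$.

(c) For products, order the products of basis elements lexicographically. For the last claim, append $f$ to a basis of a unipotent space containing all $S_\sigma f-f$. ∎

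The *increment space* of $f$ is
$$V(f)=\operatorname{span}\{S_w(S_\sigma f-f):w\in\Sigma^*,\ \sigma\in\Sigma\}.$$
It is shift-invariant, and it is zero exactly when $f$ is constant.

**Lemma 3 (No convergence).** *If $f$ is non-constant and lies in a triangular space, then almost surely $(f_i)$ has no finite limit.*

*Proof.* Let $\varphi$ be the first element of a triangular basis of $V(f)$, with multiplier $\chi$. Then $\varphi_i=\chi(\sigma_1)\cdots\chi(\sigma_i)\varphi(\emptyset)$, so $\varphi(\emptyset)\ne0$. A random walk with bounded steps of non-negative mean is non-negative infinitely often. Hence, almost surely, $|\varphi_i|\ge|\varphi(\emptyset)|$ infinitely often.

Write $\varphi$ as a linear combination of functions $S_w(S_\sigma f-f)$ with $|w|<K$. For each history $u$, one of these satisfies $|f(uw\sigma)-f(uw)|\ge c|\varphi(u)|$. By Lemma 1, infinitely many steps of $(f_i)$ have size at least $c|\varphi(\emptyset)|$. ∎

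### 4.2 Functions of Polynomial Growth

Let $1,\xi_1,\dots,\xi_{|\Sigma|-1}$ be an orthonormal basis of $L^2(\Sigma,\mu)$, and put $D_r=\sum_\sigma\mu(\sigma)\xi_r(\sigma)S_\sigma$. Then
$$S_\sigma=I+D+\sum_r\xi_r(\sigma)D_r.\tag{1}$$
On a unipotent space, $D$ and all $D_r$ are strictly triangular. All sufficiently long products of them therefore vanish.

**Definition 5 (Weight).** Give $D$ weight 2 and each $D_r$ weight 1, and add weights along products. For unipotent $f\not\equiv0$, let $\operatorname{wt}f$ be the largest weight of a product, possibly empty, that does not annihilate $f$. Put $\operatorname{wt}0=-\infty$.

Applying $D$ lowers the weight by at least 2, and applying $D_r$ or $S_\sigma-I$ lowers it by at least 1. By (1), functions of weight at most 0 are constant. In particular, a product of weight $\operatorname{wt}f$ maps $f$ to a constant.

Restarting after a history $u$ replaces $f$ by $w\mapsto f(uw)$. This map commutes with the shifts and fixes constants. Hence **restarting preserves unipotence and weight**.

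**Lemma 4 (Second moments).** *Let $f$ be unipotent of weight $d\ge0$. There is $c_f>0$ such that, for every history $u$,
$$k\mapsto\mathbb E f(u\sigma_1\cdots\sigma_k)^2$$
is a polynomial of degree $d$ with leading coefficient $c_f$. If $d\ge1$, adding a constant to $f$ does not change $c_f$. Moreover, $f(u\sigma_1\cdots\sigma_k)$ is a sum of terms depending on at most $d$ choices each.*

*Proof.* The expectation equals $((I+D)^kf^2)(u)$. This is a polynomial in $k$ because $f^2$ is unipotent.

Expand $S_{\sigma_1}\cdots S_{\sigma_k}f$ using (1). For $i_1<\dots<i_q$, the coefficient of $\xi_{r_1}(\sigma_{i_1})\cdots\xi_{r_q}(\sigma_{i_q})$ at $u$ is
$$\big((I+D)^{k_0}D_{r_1}(I+D)^{k_1}\cdots D_{r_q}(I+D)^{k_q}f\big)(u).$$
Here $k_0,\dots,k_q$ are the lengths of the gaps around $i_1,\dots,i_q$, and they sum to $k-q$. The coefficient vanishes for $q>d$, which proves the last claim.

For $q\le d$ the coefficient is a polynomial in $k_0,\dots,k_q$ of degree at most $(d-q)/2$. Let $H_{\mathbf r}$ be its homogeneous part of that degree, taken as zero if $d-q$ is odd. The coefficients of $H_{\mathbf r}$ are
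$$\frac{(D^{h_0}D_{r_1}D^{h_1}\cdots D_{r_q}D^{h_q}f)(u)}{h_0!\cdots h_q!},\qquad q+2\sum_jh_j=d .$$
These products have weight $d$. So the coefficients do not depend on $u$, and some $H_{\mathbf r}$ is non-zero. For $d\ge1$ they are unchanged by adding a constant to $f$.

By orthonormality, the second moment is the sum of the squared coefficients of the expansion. After division by $k^d$, these Riemann sums converge to
$$c_f=\sum_{\mathbf r}\int_{t_j\ge0,\ t_0+\dots+t_q=1}H_{\mathbf r}(t)^2\,dt_1\cdots dt_q ,$$
where the integral for $q=0$ is the value at 1. A non-zero homogeneous polynomial cannot vanish on the whole simplex, so $c_f>0$. ∎

The leading coefficient is the same from every reachable state. This forces progress without any hypothesis on single steps.

**Lemma 5 (Uniform progress).** *Let $f$ be unipotent of weight $d\ge1$. There are $c,p>0$ such that, for all $i\ge0$ and $k\ge d$,*
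$$\mathbb P\Big(\max_{j\le k}|f_{i+j}-f_i|\ge ck^{d/2}\ \Big|\ \mathcal F_i\Big)\ge p .$$

*Proof.* Fix a history $u$. Put $Y_j=f(u\sigma_1\cdots\sigma_j)-f(u)$, $v(j)=\mathbb EY_j^2$ and $h=\lfloor k/d\rfloor\ge k/(2d)$. By Lemma 4,
$$\sum_{l=0}^d(-1)^{d-l}\binom dl v(lh)=d!\,c_fh^d .$$
Hence $v(j)\ge2^{-d}c_fh^d$ for some $j\le k$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(Y_j^2\ge v(j)/2)\ge\frac14(\mu_*/9)^d$. ∎

The matching upper bound is a discrete analogue of the estimates for iterated stochastic integrals in [5].

**Lemma 6 (Bounds at stopping times).** *Let $f$ be unipotent with $\operatorname{wt}f\le d$, where $d\in\mathbb N$, and let $s\ge1$. There is $C$ such that every bounded stopping time $\tau$ satisfies*
$$\mathbb E\max_{i\le\tau}|f_i|^s\le C\,\mathbb E(1+\tau)^{sd/2}.$$

*Proof.* We use induction on $d$, for all $s$ at once. For $d=0$, $f$ is constant. For $d\ge1$, (1) gives
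$$f_i=f_0+\sum_{j<i}(Df)_j+\sum_r\sum_{j<i}\xi_r(\sigma_{j+1})(D_rf)_j .$$
Bound the first sum directly and the martingale sums by Burkholder–Davis–Gundy. It remains to estimate terms $\mathbb E\big(\tau^{sl/2}\max_{j\le\tau}|g_j|^s\big)$ with $l\in\{1,2\}$ and $\operatorname{wt}g\le d-l$.

If $l>d$, then $g\equiv0$. If $l=d$, then $g$ is constant. Otherwise Hölder's inequality bounds the term by
$$\big(\mathbb E\tau^{sd/2}\big)^{l/d}\Big(\mathbb E\max_{j\le\tau}|g_j|^{sd/(d-l)}\Big)^{(d-l)/d},$$
and the induction hypothesis applies to the second factor. ∎

### 4.3 Exit Times

**Definition 6 (Noise and drift degree).** The *noise degree* and *drift degree* of a unipotent function $f$ are
$$d(f)=1+\deg_i\mathbb E\operatorname{Var}(f_{i+1}\mid\mathcal F_i),\qquad b(f)=2+\deg_i\mathbb E\big((Df)_i^2\big).$$

Write the Doob decomposition as $f=f_0+N+A$, where $A(\emptyset)=0$ and $A(u\sigma)=A(u)+Df(u)$. Both $N$ and $A$ are unipotent by Lemma 2. They satisfy $DA=Df$, $D_rA=0$, $DN=0$ and $D_rN=D_rf$. Also $\operatorname{Var}(f_{i+1}\mid\mathcal F_i)=\sum_r(D_rf)_i^2$. Lemma 4 therefore gives
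$$d(f)=\operatorname{wt}N,\qquad b(f)=\operatorname{wt}A .$$

**Theorem 1 (Exit times).** *Let $f$ be unipotent with $f_0>0$ and $b(f)<d(f)=d$. Let $\tau=\inf\{i:f_i\le0\}$. Then $\mathbb P(\tau>n)=O(n^{-d/2})$. If $Df\equiv0$, then $\mathbb P(\tau>n)=\Theta(n^{-d/2})$.*

*Proof.* Note that $d\ge1$. Put
$$\tau_n=\min(\tau,n),\qquad U_n=\max_{k\le n}(1+k)^{d/2}\,\mathbb P(\tau>k)\ge1,\qquad\theta=\frac{d-1}d .$$
We show that $U_n$ is bounded.

*Drift and overshoot.* For $t\ge1$ we have $\mathbb P(1+\tau_n>t)\le\min(1,CU_nt^{-d/2})$. Integration gives $\mathbb E(1+\tau_n)^{(d-1)/2}\le CU_n^\theta$. Let
$$R=\max_{i\le\tau_n}|A_i|+\max_{i<\tau_n}|f_{i+1}-f_i| .$$
The functions $A$ and $S_\sigma f-f$ have weight at most $d-1$. So Lemma 6 gives $\mathbb ER\le CU_n^\theta$.

Since $f$ is positive before $\tau$, we have $N_i\ge-f_0-R$ for $i\le\tau_n$. Stop $N$ at $\tau_n$ or when it first reaches $[\lambda,\infty)$, whichever is earlier. Optional stopping gives $\lambda\,\mathbb P(\max_{i\le\tau_n}N_i\ge\lambda)\le f_0+\mathbb ER$. Markov's inequality handles the negative values, so
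$$\mathbb P\Big(\max_{i\le\tau_n}|N_i|\ge\lambda\Big)\le CU_n^\theta/\lambda\qquad(\lambda>0).\tag{2}$$

*A recursion.* Take $c,p$ from Lemma 5 for $N$, and fix $r$ with $(1-p)^r\le2^{-d/2-1}$. For $n\ge2rd$, place $r$ consecutive blocks of length $k=\lfloor n/(2r)\rfloor$ between times $\lceil n/2\rceil$ and $n$.

Given $\mathcal F_{\lceil n/2\rceil}$, the probability that $N$ moves by less than $ck^{d/2}$ in every block is at most $(1-p)^r$. If $\tau>n$ and $N$ moves by at least that much in some block, then $\max_{i\le\tau_n}|N_i|\ge ck^{d/2}/2$. With (2) we obtain
$$\mathbb P(\tau>n)\le2^{-d/2-1}\,\mathbb P(\tau>\lceil n/2\rceil)+Cn^{-d/2}U_n^\theta .$$
Hence $(1+n)^{d/2}\,\mathbb P(\tau>n)\le U_n/2+CU_n^\theta$. After enlarging $C$, this holds for all $n$. As $U_n$ is non-decreasing, $U_n\le U_n/2+CU_n^\theta$. Since $\theta<1$, the sequence $U_n$ is bounded.

*Lower bound.* Let $Df\equiv0$. Lemma 6 and the upper bound give $\mathbb Ef_{\tau_n}^2\le C\,\mathbb E(1+\tau_n)^d=O(n^{d/2})$. Optional stopping, $f_\tau\le0$ and the Cauchy–Schwarz inequality yield
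$$f_0=\mathbb Ef_{\tau_n}\le\mathbb E(f_{\tau_n};\tau>n)\le Cn^{d/4}\,\mathbb P(\tau>n)^{1/2}.\qquad∎$$

### 4.4 Functions of Exponential Growth

**Lemma 7 (Exponential growth).** *Let $M$ be an expression of a steady loop that is not unipotent. There are $\varphi\in V(M)$ and $\kappa>0$ such that*
$$\mathbb P(|\varphi_n|<e^{\kappa n})\le Ce^{-c\sqrt n}.$$

*Proof.* By Lemma 2, a triangular basis of $V(M)$ has a first element $\varphi$ whose multiplier $\chi$ is not identically 1, and $\lambda=\frac12\mathbb E\log\chi(\sigma_1)$ is positive. The earlier elements span a unipotent space $U$, possibly zero, and $S_\sigma\varphi=\chi(\sigma)\varphi+\psi_\sigma$ with $\psi_\sigma\in U$.

Fix a norm on $V(M)$. Expanding products of unipotent triangular matrices shows that, for $\psi\in U$,
$$\|S_w\psi\|+|\psi(w)|\le C(1+|w|)^{\dim U}\|\psi\| .\tag{3}$$

*A random limit.* Put $\Pi_k=\chi(\sigma_1)\cdots\chi(\sigma_k)$ and $Z_k=S_{\sigma_1\cdots\sigma_k}\varphi/\Pi_k$. This is a random element of $\varphi+U$, and
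$$Z_{k+1}-Z_k=S_{\sigma_1\cdots\sigma_k}\psi_{\sigma_{k+1}}/\Pi_{k+1}.$$
By Hoeffding's inequality, the event $E_h=\{\Pi_k\ge e^{\lambda k}\text{ for all }k\ge h\}$ has probability at least $1-Ce^{-ch}$. By (3), $Z_k$ converges almost surely to some $Z\in\varphi+U$, and
$$\|Z-Z_h\|\le Ce^{-\lambda h/2}\quad\text{on }E_h.\tag{4}$$
Let $Z^{(i)}$ and $Z_h^{(i)}$ be built in the same way from $\sigma_{i+1},\sigma_{i+2},\dots$. Then
$$Z=S_{\sigma_1\cdots\sigma_i}Z^{(i)}/\Pi_i .\tag{5}$$

*The limit is rarely small.* Let $\beta=\max\chi>1$. We claim that, for some $\delta>0$,
$$\mathbb P\big(|Z(\emptyset)|\le\delta\beta^{-n}\big)\le Ce^{-c\sqrt n}.\tag{6}$$
By (5), each map $z\mapsto S_\sigma z/\chi(\sigma)$ sends the support of $Z$ into itself. If the support is a single point $z$, then $S_\sigma z=\chi(\sigma)z$. Since $\varphi\notin U$, we have $z\not\equiv0$. Thus $z(\emptyset)\ne0$ and (6) holds.

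Otherwise, the differences of support points span a non-zero shift-invariant subspace of $U$. This subspace is unipotent, so it contains the constant 1. Hence the linear span $W$ of the support contains 1.

For $\eta>0$, consider the set of linear functionals $\ell$ on $W$ with $\mathbb P(|\ell(Z)|>\eta)>\eta$. These sets are open, they increase as $\eta$ decreases, and they cover the unit sphere. By compactness, one of them covers it. Evaluation at a history maps the function 1 to 1, so its norm is bounded below. Thus there are $\delta,p>0$ with
$$\mathbb P(|Z(u)|>3\delta)\ge2p\qquad\text{for every history }u.$$

Let $h=\lfloor\sqrt n\rfloor$ with $n$ large. By (3) and (4), on $E_h$ we have $|Z(u)-Z_h(u)|\le\delta$ for all $|u|\le n$. Hence $\mathbb P(|Z_h(u)|>2\delta)\ge p$ for these $u$.

For $i=0,h,\dots,(h-1)h$, the event $|Z_h^{(i)}(\sigma_1\cdots\sigma_i)|>2\delta$ lies in $\mathcal F_{i+h}$ and has probability at least $p$ given $\mathcal F_i$. So, outside an event of probability $(1-p)^h+Che^{-ch}$, some $i\le n$ has $|Z^{(i)}(\sigma_1\cdots\sigma_i)|>\delta$. Evaluating (5) at $\emptyset$ and using $\Pi_i\le\beta^n$ proves (6).

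*Conclusion.* Apply (6) with $\lfloor\lambda n/(4\log\beta)\rfloor$ in place of $n$. With probability at least $1-Ce^{-c\sqrt n}$, both $|Z(\emptyset)|\ge\delta e^{-\lambda n/4}$ and $E_n$ hold. Then, for large $n$,
$$|\varphi_n|=\Pi_n|Z_n(\emptyset)|\ge e^{\lambda n}\big(\delta e^{-\lambda n/4}-Ce^{-\lambda n/2}\big)\ge e^{\lambda n/2}.\qquad∎$$

## 5 Proof Rules without Progress Conditions

### 5.1 Termination

**Theorem 2 (Termination rules).** *Let $\mathcal L$ be non-contracting and let $M$ be a witness.*

1. *If $M$ is not constant, then $\mathcal L$ is AST.*
2. *If $\mathcal L$ is steady, and either $DM\not\equiv0$ or $\operatorname{Var}(M_i)$ is not $O(i^2)$, then $\mathcal L$ is PAST.*

*Proof of 1.* Call an alive history *exposed* if some one-step extension is not alive. By Lemma 1, almost every non-terminating run has only finitely many exposed prefixes.

Fix $n\ge i_0$, and let $\zeta$ be the first time from $n$ on at which the history is exposed. On $\{T>n\}$, all histories up to and including time $\zeta$ are alive. There, $(M_{\min(i,\zeta)})_{i\ge n}$ is a positive supermartingale and converges almost surely. Lemma 3 gives $\mathbb P(T>n,\ \zeta=\infty)=0$. Taking the union over $n$ shows that $\mathbb P(T=\infty)=0$.

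*Proof of 2. Case 1: $M$ is unipotent.* Restart at each of the finitely many alive histories of length $i_0$. This preserves $d(M)$ and whether $DM\equiv0$. So we may assume $i_0=0$ and $T\ge1$.

Write $M=M_0+N+A$. For $i<T$ we have $A_i\le0$, and hence $M_0+N_i>0$. If $d(M)\ge3$, Theorem 1 for $M_0+N$ gives $\mathbb P(T>n)=O(n^{-3/2})$, and $\mathcal L$ is PAST.

Now let $d(M)\le2$. Then $g=DM$ is not identically zero, since otherwise $\operatorname{Var}(M_i)=O(i^2)$. The shifts of $g$ span a non-zero unipotent space, which contains the constant 1. So there are $K$ and $\epsilon>0$ such that every history $u$ has an extension $uw$ with $|w|<K$ and $|g(uw)|\ge\epsilon$.

Put $T_n=\min(T,n)$ and $J=\#\{i<T_n:|g_i|\ge\epsilon\}$. Given $\mathcal F_{jK}$, the block $[jK,(j+1)K)$ contains an index with $|g_i|\ge\epsilon$ with probability at least $\mu_*^K$. At most one block that starts before $T_n$ is unfinished at $T_n$. Therefore
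$$\mathbb EJ+1\ge\mu_*^K\sum_{j\ge0}\mathbb P(T_n>jK)\ge\mu_*^K\,\mathbb ET_n/K .$$
On the other hand, $M_{T_n-1}>0$ and $g_i\le0$ for $i<T$. Thus
$$\epsilon(J-1)\le M_0+N_{T_n}+\max_{i<T_n}|N_{i+1}-N_i| .$$
The increments of $N$ have weight at most 1. Optional stopping and Lemma 6 give $\mathbb EJ\le C\,\mathbb E(1+T_n)^{1/2}$. Together with Jensen's inequality, the two estimates give $\mathbb ET_n\le C(1+\mathbb ET_n)^{1/2}$. So $\mathbb ET_n$ is bounded and $\mathcal L$ is PAST.

*Case 2: $M$ is not unipotent.* We prove the stronger bound
$$\mathbb P(T>n)\le Ce^{-c\sqrt n}.\tag{7}$$
Take $\varphi$ and $\kappa$ from Lemma 7. Let $\mathcal H$ be a finite spanning set of $V(M)$ containing $\varphi$ and all $S_\sigma M-M$. Put $\nu(u)=\max_{h\in\mathcal H}|h(u)|$. For some constant $B\ge1$,
$$|M(u\sigma)-M(u)|\le\nu(u),\qquad\nu(u\sigma)\le B\nu(u).$$
Let $\delta=e^{\kappa/2}-1$. Call a history $u$ *volatile* if it is alive, $|u|\ge i_0$ and $\nu(u)\ge\delta M(u)$.

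We claim that, for some $L$, the loop can terminate within $L$ steps from every volatile history. Suppose not. For each $L$, choose a volatile $u_L$ all of whose extensions by at most $L$ steps are alive. The functionals $h\mapsto h(u_L)/\nu(u_L)$ on $V(M)+\mathbb RM$ are bounded on $\mathcal H\cup\{M\}$. A subsequence therefore converges to a functional $\ell$ with $\max_{h\in\mathcal H}|\ell(h)|=1$.

Put $g(w)=\ell(S_wM)$. Passing to the limit in Definition 3 gives $g\ge0$ and $Dg\le0$ on all histories, so $(g_i)$ converges almost surely. The map sending $h$ to $w\mapsto\ell(S_wh)$ commutes with the shifts, so $g$ lies in a triangular space. Finally, $g$ is non-constant, because $\ell$ does not vanish on $V(M)$. This contradicts Lemma 3 and proves the claim.

Now let $R_i=1+|M_0|+\sum_{j<i}\nu_j$, so that $R_i\ge M_i$. For $i\ge1$ we always have $R_{i+1}\le(1+B)R_i$, and we have $R_{i+1}\le e^{\kappa/2}R_i$ unless $\nu_i\ge\delta R_i$. Let $J$ count the indices $i\in[1,n]$ with $\nu_i\ge\delta R_i$. If $|\varphi_n|\ge e^{\kappa n}$, then
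$$e^{\kappa n}\le R_{n+1}\le R_1(1+B)^Je^{\kappa n/2},$$
so $J\ge cn$ for large $n$. If also $T>n+L$, the run has at least $cn-i_0$ volatile prefixes up to time $n$, and it misses the chance to terminate at each of them. By Lemma 1, this has exponentially small probability. Lemma 7 now gives (7). ∎

**Theorem 3 (Exact criteria).** *Let $\mathcal L$ be non-contracting with $G_0>0$, and suppose that $G$ is a witness.*

1. *$\mathcal L$ is AST if and only if $G$ is not constant.*
2. *If $\mathcal L$ is steady, it is PAST if and only if $DG\not\equiv0$ or $\operatorname{Var}(G_i)$ is not $O(i^2)$.*
3. *Let $\mathcal L$ be steady, $G$ non-constant and $DG\equiv0$. Then either $\operatorname{Var}(G_i)$ is a polynomial of degree $d\ge1$ and $\mathbb P(T>n)=\Theta(n^{-d/2})$, or $\operatorname{Var}(G_i)$ grows at least exponentially and $\mathbb P(T>n)=O(e^{-c\sqrt n})$.*

*Proof.* A constant positive guard never fails, so part 1 follows from Theorem 2.

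For part 3, if $G$ is unipotent, apply Lemma 4 to $G-G_0$ and Theorem 1 to $G$. Otherwise (7) holds, and it remains to bound the variance. The function $\varphi$ of Lemma 7 is a linear combination of functions $h=S_w(S_\sigma G-G)$ with $|w|<K$. Each satisfies
$$\mathbb Eh_n^2\le\mu_*^{-K}\,\mathbb E(G_{n+|w|+1}-G_{n+|w|})^2\le\mu_*^{-K}\operatorname{Var}(G_{n+K}),$$
since martingale increments are orthogonal. Hence $\operatorname{Var}(G_{n+K})\ge c\,\mathbb E\varphi_n^2\ge ce^{2\kappa n}$ for large $n$.

In part 2, sufficiency is Theorem 2. Conversely, let $DG\equiv0$ and $\operatorname{Var}(G_i)=O(i^2)$. Then $G$ is constant, or part 3 gives $\mathbb P(T>n)\ge c/n$. In both cases $\mathbb ET=\infty$. ∎

*Example 3.* In Figure 1a, $\operatorname{Var}(y_i)=\sum_{j=1}^i\mathbb Ex_j^{2k}$ has degree $k+1$. Thus $\mathbb P(T>n)=\Theta(n^{-(k+1)/2})$, and the loop is PAST exactly for $k\ge2$.

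In Figure 1b, $x$ has rate $\frac12\log2$ and $\mathbb E(x_{i+1}^2\mid\mathcal F_i)\ge2x_i^2+\frac12$. The variance of $y$ grows exponentially, so the loop is PAST.

### 5.2 Positive Drift and Non-Termination

**Theorem 4 (Degree rules).** *Let $\mathcal L$ be additive with $G_0>0$. Put $d=d(G)$ and $b=b(G)$.*

1. *If $b<d$, then $\mathbb P(T>n)=O(n^{-d/2})$, whatever the sign of the drift.*

*Suppose also that some history of length $i_0$ is alive, and that $DG\ge0$ on all alive histories of length at least $i_0$.*

2. *If $b<d$, then $\mathbb P(T>n)=\Theta(n^{-d/2})$.*
3. *If $b>d$, then $\mathcal L$ is not AST.*

*Proof.* Part 1 is Theorem 1. For the rest, restart at an alive history of length $i_0$. This history has positive probability, and restarting preserves $b$ and $d$. So assume $i_0=0$.

In $G=G_0+N+A$, the process $A$ is non-decreasing up to time $T$. If $N\equiv0$, the loop never terminates. Otherwise $T$ is at least the exit time of $G_0+N$, and Theorem 1 gives
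$$\mathbb P(T>n)\ge cn^{-d/2}.\tag{8}$$
This proves part 2.

Let $b>d\ge1$. Place $r=\lfloor n^{1/(2b)}\rfloor$ consecutive blocks of length $k=\lfloor n/r\rfloor$ in $[0,n]$. Then $k^{b/2}\ge cn^{d/2+1/4}$. On $\{T=n\}$, the process $A$ is non-decreasing on $[0,n]$ and $A_n\le|N_n|$. Applying Lemma 5 to $A$ in each block gives, for large $n$,
$$\mathbb P(T=n)\le(1-p)^r+\mathbb P\big(|N_n|\ge cn^{d/2+1/4}\big).$$
By Lemma 6 and Markov's inequality, this is $O(n^{-s})$ for every $s$. If $\mathcal L$ were AST, then $\mathbb P(T>n)=\sum_{j>n}\mathbb P(T=j)$ would decay faster than every power of $n$. That contradicts (8). ∎

*Example 4.* In Figure 1c, $DG=x^2+1$ and the conditional variance of a step is $104x^2+100$. So $b=4$ and $d=2$, and the loop is not AST.

## 6 Algorithmic Termination Analysis

### 6.1 Decision Procedures

From now on all constants are rational, so membership in the classes of Definition 2 is decidable.

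For an expression $f$, the sequence $\mathbb Ef_i=((I+D)^if)(\emptyset)$ satisfies a linear recurrence [1]. Its order is at most the number of monomials listed in the proof of Lemma 2. We can therefore test whether the sequence, or one of its finite differences, vanishes identically by computing finitely many terms. For additive loops this also computes $b(G)$ and $d(G)$.

**Algorithm 1 (Supermartingale guards).**
*Input:* a steady loop for which $G$ is a witness.

1. If $G_0\le0$, or $\mathbb E((DG)_i^2)$ is not identically zero, return "PAST".
2. Put $v(i)=\mathbb E(G_i-G_0)^2$. If $v\equiv0$, return "not AST".
3. If the third finite difference of $v$ vanishes, return "AST, not PAST".
4. Return "PAST".

**Algorithm 2 (Submartingale guards).**
*Input:* an additive loop and $i_0$ such that $DG\ge0$ on alive histories of length at least $i_0$.

1. If no history of length $i_0$ is alive, return "PAST".
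2. If $DG\equiv0$, run Algorithm 1.
3. If $b(G)<d(G)$, return "PAST". If $b(G)>d(G)$, return "not AST".
4. Return "unknown".

**Theorem 5 (Correctness).** *On inputs of the stated form, both algorithms terminate and their verdicts are correct. AST is also decidable for every non-contracting loop for which $G$ is a witness.*

*Proof.* Every history has positive probability, so $f\equiv0$ exactly when $\mathbb Ef_i^2=0$ for all $i$. Theorem 3 then gives the correctness of Algorithm 1 and the last claim. In step 3 of Algorithm 2 we have $b(G)\ge2$, so $b(G)<d(G)$ implies $d(G)\ge3$. Both verdicts there follow from Theorem 4. ∎

The sign condition on the drift is a hypothesis on the input. It can be certified by the bounding functions of [20], or by real quantifier elimination applied to $G>0\Rightarrow DG\le0$. The case $DG\equiv0$ is recognized exactly.

**Corollary 1 (Polynomial random walks).** *AST and PAST are decidable for loops with guard $x>0$ that increment a counter $n$ and add to $x$ one of finitely many rational polynomials in $n$, chosen with fixed rational probabilities.*

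*Proof.* The drift is a polynomial in $n$, so its eventual sign and a suitable $i_0$ are computable. When finite, $b(G)$ is even and $d(G)$ is odd. So Algorithm 2 never reaches step 4. ∎

### 6.2 Limits of Automation

**Theorem 6 (Undecidability).**

1. *AST and PAST are undecidable for loops with $DG\le0$ on all histories, even if all stored variables are additive except one, which is updated by $z:=z/2$.*
2. *AST and PAST are undecidable for steady loops with $DG\ge0$ on all histories.*
3. *AST is undecidable for additive loops with $DG\ge0$ on all histories and $b(G)=d(G)$.*

*Proof.* It is undecidable whether a non-constant $P\in\mathbb Z[y_1,\dots,y_m]$ has a root in $\mathbb N^m$, and likewise in $\mathbb Z^m$ [17]. Parts 1 and 2 use $\mathbb N^m$ and counters $y_j:=y_j+1\ [\frac12]\ y_j$ starting at 0.

*Part 1.* Start with $z=1$ and $x=0$, and let $G=x+z$. After the counters, execute
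$$z:=z/2;\qquad t:=0\ [\tfrac12]\ 1;\qquad x:=x+tz^2(1-2P(y)^2).$$
Iteration $n$ changes $G$ by at most $4^{-n}-2^{-n}<0$.

If $P$ has no root and $t=1$ first occurs in iteration $n$, then $x\le-4^{-n}$ from then on. So $T\le2n$, and the loop is PAST.

If $P$ has a root, then with positive probability $t=1$ first occurs in an iteration $n$ at which $y$ is that root. This gives $x=4^{-n}$. The series $\sum_i4^{-i}\max_{y\in\{0,\dots,i\}^m}(1+2P(y)^2)$ converges. So if $t=0$ for sufficiently many further iterations, $x$ stays positive forever. The loop is not AST.

*Part 2.* Compute an integer $z_0$ with $4^iz_0\ge P(y)^2$ for all $i$ and all $y\in\{0,\dots,i+1\}^m$. Start with $z=z_0$ and $x=0$, use the updates $z:=4z$ and $x:=x+1\ [\frac12]\ x$, and let
$$G=z(x-1)^2+1-P(y)^2 .$$
The first term has drift $z((x-1)^2+2x^2)\ge z$, so $DG\ge0$. The guard fails exactly when $x=1$ and $P(y)\ne0$. Without a root the loop is PAST. With a root, $x$ can pass through 1 while $y$ rests at that root, so the loop is not AST.

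*Part 3.* We encode integers by periodicity, following an idea of Richardson [23]. For $\omega\in\mathbb R^{m+1}$, put
$$\tilde P(\omega)=\omega_0^{\deg P}P(\omega_1/\omega_0,\dots,\omega_m/\omega_0),\qquad R(\omega)=\tilde P(\omega)^2+3(\omega_0-6)^2-1 .$$
Compute a rational polynomial $K\ge1$ such that $K(\omega)$ bounds $|\nabla\tilde P|$ on the unit ball around $\omega$. Let $\Delta(\omega)$ be the distance from $\omega$ to $(2\pi\mathbb Z)^{m+1}$. If $P$ has no integer root, then
$$R+2K^2\Delta^2\ge1 .\tag{9}$$
This is clear if $K\Delta\ge1$ or $|\omega_0-6|\ge1$. Otherwise the nearest lattice point has zeroth coordinate $2\pi$, so $|\tilde P|\ge2\pi$ there, and $|\tilde P(\omega)|\ge5$.

*A functional that detects the lattice.* For $w\in L^2([0,1],\mathbb C)$ and $\theta\in\mathbb R$, put
$$W(t)=\int_0^tw,\qquad r=w-1-\mathrm i\theta W,\qquad J(w,\theta)=\theta^2\big(|W(1)|^2+\|r\|_2^2\big).$$
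The function $Y=1+\mathrm i\theta W$ solves $Y'=\mathrm i\theta(Y+r)$ with $Y(0)=1$. Variation of constants gives $|e^{\mathrm i\theta}-1|\le|\theta|(|W(1)|+\|r\|_2)$. Hence
$$\operatorname{dist}(\theta,2\pi\mathbb Z)^2\le\tfrac{\pi^2}4|e^{\mathrm i\theta}-1|^2\le5J(w,\theta).$$
Also $J(e^{\mathrm i\theta t},\theta)=0$ for $\theta\in2\pi\mathbb Z$. Define the continuous functional
$$\Phi(w_0,\dots,w_m,\omega)=R(\omega)+10K(\omega)^2\sum_{j=0}^mJ(w_j,\omega_j).$$
If $P$ has no root, then $\Phi\ge1$ everywhere by (9). If $y$ is a root, take $\omega=2\pi(1,y)$ and $w_j=e^{\mathrm i\omega_jt}$. This gives $\Phi=3(2\pi-6)^2-1<0$.

*Evaluation by a loop.* Use a counter $n$ and $6(m+1)$ independent symmetric $\pm1$ walks, all starting at 0. Multiply the walks in disjoint pairs to obtain expressions $\alpha_j,\beta_j,\gamma_j$ for $0\le j\le m$. Let $\zeta_{j,k}$ be the value of $\alpha_j+\mathrm i\beta_j$ after $k$ iterations. After $n\ge1$ iterations, put
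$$\omega_j=\gamma_j/n,\qquad w_j(t)=\zeta_{j,k}/n\quad\text{for }t\in\big(\tfrac{k-1}n,\tfrac kn\big].$$
Let $\Phi_n$ be the resulting value of $\Phi$.

On the $k$-th interval, $W_j(t)=(s_{j,k}-(k-nt)\zeta_{j,k})/n^2$, where $s_{j,k}=\sum_{l=1}^k\zeta_{j,l}$. Store the real and imaginary parts of $s_j$ in additive variables. Do the same for the running sums of all monomials of degree at most two in the real and imaginary parts of $\zeta_j$ and $s_j$. Integrating interval by interval shows that $\Phi_n$ is a rational polynomial in the variables and $1/n$. So there are an integer $q$ and an expression $Q$ with $Q_n=n^q\Phi_n$ for $n\ge1$.

All variables are bounded by explicit polynomials in $n$. Compute a non-decreasing polynomial $B$ with $B(n)>2|Q_k|$ for all $k\le n$ on all runs. Add one more independent symmetric walk $x$ starting at 1, and let
$$G=B(n)x^2+Q .$$
Then $G_0>0$. The first term has drift at least $B(n+1)$, which exceeds every possible change of $Q$ in that step. So $DG>0$. If $P$ has no root, the loop never terminates.

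Suppose that $P$ has a root. Given any fixed history, Donsker's theorem shows that $(w,\omega)$ converges in law to a limit that does not depend on that history. This limit has full support. Indeed, Wiener measure has full support among continuous functions vanishing at 0, each such function is a product of two others, and these functions are dense in $L^2$. So the open set $\{\Phi<0\}$ has some limit probability $p>0$, and
$$\liminf_{n\to\infty}\mathbb P(Q_n<0\mid\mathcal F_k)\ge p\qquad\text{for every }k .$$
By Lévy's zero–one law, every fixed infinite set of times almost surely contains an $n$ with $Q_n<0$. The zero set of $x$ is almost surely infinite and is independent of $Q$. Hence the loop is AST.

Algorithm 2 decides the instances with $b(G)\ne d(G)$, and this condition is decidable. So AST is undecidable on the remaining instances. ∎

## 7 Related Work

*Proof rules.* Ranking supermartingales are due to [6,10], rules with a decrease condition to [13,18], and repulsing supermartingales to [7]. Majumdar and Sathiyanarayana [16] give complete proof rules for general programs, which cannot yield decision procedures. Takisaka, Qing and Zhang [25] use polynomial structure to weaken non-negativity requirements for AST, while keeping a ranking condition. Theorem 2 removes that condition for our loop classes.

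*Automation and decidability.* Our starting point is [20] and its implementation [21]. The closest later result is [26], which proves PAST for polynomial random walks with small drift above a degree threshold that depends on the branching probability. Giesl, Giesl and Hark [11] decide AST and PAST for constant probability programs. Meyer and Giesl [19] decide PAST on all inputs for loops with a linear guard and two commuting diagonalizable linear updates. Hark, Frohn and Giesl [12] treat deterministic triangular polynomial loops. Schreuder et al. [24] derive invariants from given moment bounds on the runtime; Theorems 3 and 4 prove bounds of that kind.

*Exit times.* For independent steps under the Lindeberg condition, Denisov, Sakhanenko and Wachtel [8] show that the survival probability is the inverse standard deviation up to a slowly varying factor. The tail exponent behind Corollary 1 is therefore already known. The link between harmonic functions and exit-time exponents is classical for Brownian motion [4] and for random walks in cones [9]. A quadratic case with infinite expected exit time appears in [2]. Theorem 1 allows dependent steps and makes no geometric assumption on the region $f>0$.

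## 8 Conclusion

When the guard polynomial is eventually a supermartingale, AST is decidable for non-contracting Prob-solvable loops and PAST is decidable for steady ones. The triangular structure supplies the progress that earlier rules had to assume. For additive loops with non-negative drift, comparing two degrees settles both questions unless the degrees are equal, and AST is undecidable in that case.

Two PAST questions remain open here: non-contracting loops with a non-additive variable of rate zero, such as $x:=2x\ [\frac12]\ x/2$, and additive loops with non-negative drift and $b(G)=d(G)$. We have not treated continuous distributions or implemented the algorithms.

## References

1. E. Bartocci, L. Kovács, M. Stankovič. Automatic generation of moment-based invariants for Prob-solvable loops. ATVA 2019.
2. D. Blackwell, D. Freedman. A remark on the coin tossing game. *Ann. Math. Statist.* 35 (1964).
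3. D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973).
4. D. L. Burkholder. Exit times of Brownian motion, harmonic majorization, and Hardy spaces. *Adv. Math.* 26 (1977).
5. E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.* 19 (1991).
6. A. Chakarov, S. Sankaranarayanan. Probabilistic program analysis with martingales. CAV 2013.
7. K. Chatterjee, P. Novotný, Đ. Žikelić. Stochastic invariants for probabilistic termination. POPL 2017.
8. D. Denisov, A. Sakhanenko, V. Wachtel. First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* 46 (2018).
9. D. Denisov, V. Wachtel. Random walks in cones. *Ann. Probab.* 43 (2015).
10. L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.
11. J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. CADE 2019.
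12. M. Hark, F. Frohn, J. Giesl. Termination of triangular polynomial loops. arXiv:1910.11588.
13. M. Huang, H. Fu, K. Chatterjee. New approaches for almost-sure termination of probabilistic programs. APLAS 2018.
14. M. Huang, H. Fu, K. Chatterjee, A. K. Goharshady. Modular verification for almost-sure termination of probabilistic programs. OOPSLA 2019.
15. B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. MFCS 2015.
16. R. Majumdar, V. R. Sathiyanarayana. Positive almost-sure termination: complexity and proof rules, arXiv:2310.16145; Sound and complete proof rules for probabilistic termination, arXiv:2404.19724.
17. Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
18. A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.
19. É. Meyer, J. Giesl. Deciding termination of simple randomized loops. arXiv:2506.18541.
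20. M. Moosbrugger, E. Bartocci, J.-P. Katoen, L. Kovács. Automated termination analysis of polynomial probabilistic programs. ESOP 2021. arXiv:2010.03444.
21. M. Moosbrugger, E. Bartocci, J.-P. Katoen, L. Kovács. The probabilistic termination tool Amber. arXiv:2107.13072.
22. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
23. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33 (1968).
24. A. Schreuder, L. Winkler, L. Kovács, C.-H. L. Ong. Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446.
25. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798.
26. L. Winkler, L. Kovács. Positive almost-sure termination of polynomial random walks. arXiv:2504.19575.
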